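# An infeasible interior-point method for semidefinite optimization governed by the geodesic complexity of the central path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full Nesterov–Todd step infeasible interior-point algorithm of Mansouri and Zangiabadi takes $O(nL)$ iterations, where $n$ is the matrix order and $L$ is the logarithm of the required reduction of the gap and the residuals. We combine their feasibility step with a jump that can cross long parts of the central path. We assume an optimal pair with zero duality gap and a known bound on its trace, but not strict complementarity, nondegeneracy or strict feasibility.

If the scaling matrices along the path stay within a factor $\omega\ge2$ of $N$ geodesic pieces, the new algorithm stops after $(n\omega)^{O(1)}N\log L$ iterations, without knowing $N$ or $\omega$. It never takes more than $O(nL)$ iterations, and each costs $n^{O(1)}\log^3L$ operations on real numbers. Consequently, its iteration count is within a factor $n^{O(1)}\log L$ of that of every method taking straight steps in a neighborhood of polynomial width, and it can be exponentially smaller. The count is also at most $C_n\log L$, with a non-explicit constant $C_n$ that depends only on $n$.

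## 1. Introduction

The full-Newton step infeasible interior-point method was carried over to semidefinite optimization (SDO) by Mansouri and Roos [7]. Mansouri and Zangiabadi [8] replaced the last equation of its feasibility step by $\Delta X+W\Delta SW=0$, where $W$ is the Nesterov–Todd (NT) scaling matrix. Both algorithms spend the same number of iterations on every digit, however simple the path is. Here we ask how many iterations a given path really requires.

The problems under consideration are

$$(P)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\qquad \max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\},$$

with symmetric $n\times n$ data and linearly independent $A_i$. Throughout, we assume that a number $\zeta>0$ is known such that some optimal pair satisfies

$$X^*\bullet S^*=0,\qquad \operatorname{Tr}(X^*+S^*)\le n\zeta. \tag{1.1}$$

We start from $X^0=S^0=\zeta I$ and any $y^0$. The initial residuals are $(r_b^0)_i=b_i-A_i\bullet X^0$ and $R_c^0=C-\sum_i y_i^0A_i-S^0$.

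The trace bound in (1.1) follows from the assumption $X^*+S^*\preceq\zeta I$ of [7, 8]. It also holds whenever the starting point is feasible. So, after a congruence, our results cover every strictly feasible problem started on its central path.

An $\varepsilon$-solution is a triple $(X,y,S)$ with $X,S\succeq0$ for which $X\bullet S$ and both residual norms are at most $\varepsilon$. Put

$$L=\max\Big\{4,\ \tfrac12\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|R_c^0\|\}}{\varepsilon}\Big\}.$$

Having fixed $L$, we divide $b$, $C$ and $y^0$ by $\zeta$, and so assume $\zeta=1$. For $0<\nu\le1$, the perturbed equations

$$b_i-A_i\bullet X=\nu(r_b^0)_i,\qquad C-\sum_i y_iA_i-S=\nu R_c^0 \tag{1.2}$$

have a unique solution with $X,S\succ0$ and $XS=\nu I$, and it depends smoothly on $\nu$ (see [7]). These solutions form the central path. We write it in terms of its NT scaling matrix:

$$\nu=e^{-2t},\qquad X(\nu)=e^{-t}W(t),\qquad S(\nu)=e^{-t}W(t)^{-1}.$$

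The task is to get from $t=0$ to $t=L$.

For linear optimization, Vavasis and Ye [15] showed how to cross straight parts of the path in one step. Allamigeon, Dadush, Loho, Natura and Végh [1] obtained a method that is optimal, up to a polynomial factor, among all methods following the path by straight steps in a wide neighborhood. This is the closest predecessor of our result. We know of no counterpart for SDO, where fractional powers of $\nu$ occur [2] and the path may contain no long straight parts.

The acceleration results that we know for SDO paths are local. Superlinear convergence holds under strict complementarity, with suitable centering or further assumptions [6, 12]. Mohammad-Nezhad, Sampourmahani and Terlaky [9] remove strict complementarity, given an admissible ramification exponent and a regularity condition on the predictor. Their fast phase begins below a threshold that depends on the instance. Algebraic methods [13] have a doubly logarithmic dependence on the accuracy, but their bounds are exponential in the number of variables.

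Our aim is a global bound, and for this we replace straight lines by geodesics. For positive definite matrices, write $U\approx_\omega V$ if $\omega^{-1}V\preceq U\preceq\omega V$. A *geodesic* is a curve $t\mapsto Fe^{2t\Lambda}F^T$ with $F$ nonsingular and $\Lambda$ real diagonal. These are the geodesics of the barrier metric [10].

**Definition 1.1.** An interval is *$\omega$-geodesic* if there is a geodesic $\bar W$ with $W(t)\approx_\omega\bar W(t)$ throughout it. The *geodesic complexity* $\mathrm{gc}_\omega$ is the least number of closed $\omega$-geodesic intervals covering $[0,L]$.

We prove that one algorithm takes at most $(n\omega)^{O(1)}\mathrm{gc}_\omega\log L$ iterations, for all $\omega\ge2$ at once (Theorem 3.1). We then bound $\mathrm{gc}_\omega$, for suitable $\omega$, in terms of the best straight-step method (Theorem 3.2) and in terms of $n$ alone (Theorem 3.4). Note that $\log L$ is doubly logarithmic in $1/\varepsilon$.

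We count exact operations on real numbers. Exponentials, logarithms and spectral decompositions of symmetric matrices are admitted as primitives. No claim is made about bit complexity.

**Frames and the feasibility step.** Let $\mathcal E=\mathcal S^n\times\mathcal S^n\times\mathbb R^2$, of dimension $d=n^2+n+2$. Put $\mathbf 1=(I,I,1,1)$ and $\iota(U)=(U,-U,0,0)$. The data define the subspace

$$\mathcal L=\{(U,V,\alpha,\beta):\ A_i\bullet U=\alpha b_i-\beta(r_b^0)_i\ \ \forall i,\quad \alpha C-\beta R_c^0-V\in\operatorname{span}\{A_i\}\}.$$

Thus (1.2) says that $(X,S,1,\nu)\in\mathcal L$. The group $GL_n\times\mathbb R$ acts on $\mathcal E$ by $\rho$, with derivative $\dot\rho$:

$$\rho(G,t)(U,V,\alpha,\beta)=(GUG^T,\ G^{-T}VG^{-1},\ e^t\alpha,\ e^{-t}\beta),$$

$$\dot\rho(K,\theta)(U,V,\alpha,\beta)=(KU+UK^T,\ -K^TV-VK,\ \theta\alpha,\ -\theta\beta).$$

A *frame* is a pair $(G,t)$ with $G$ nonsingular and $t\ge0$. Its scaled data are $\mathcal L(G,t)=\rho(G,t)^{-1}\mathcal L$, so that

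$$\mathcal L(Gg,t+s)=\rho(g,s)^{-1}\mathcal L(G,t). \tag{1.3}$$

The vectors of $\mathcal L(G,t)$ with $\alpha=\beta=0$ form a product $\mathcal V\times\mathcal V^\perp$, and every value of $(\alpha,\beta)$ occurs. Hence for each $v\in\mathcal E$ there is a unique $\Phi v=\Phi_{G,t}v\in\mathcal S^n$ with $v+\iota(\Phi v)\in\mathcal L(G,t)$. The map $\Phi$ is linear with kernel $\mathcal L(G,t)$, and

$$\Phi(U,V,0,0)=P_{\mathcal V}V-P_{\mathcal V^\perp}U,\qquad \Phi\,\iota(U)=-U. \tag{1.4}$$

Let $\Delta=\Phi\mathbf 1$, and measure proximity by $\delta(G,t)=\|\Delta\|$. The matrices

$$X=e^{-t}G(I+\Delta)G^T,\qquad S=e^{-t}G^{-T}(I-\Delta)G^{-1} \tag{1.5}$$

satisfy (1.2) for some $y$, and $X\bullet S\le n\nu$. They result from the full feasibility step of [8], taken from $e^{-t}(GG^T,(GG^T)^{-1})$. A *centering step* passes to their NT scaling:

$$G:=G(I+\Delta)^{1/4}(I-\Delta)^{-1/4}.$$

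Iterating on the scaling alone is an idea of Permenter [11].

**The jump.** A jump applies one large congruence. An error in its generator can grow exponentially with the length of the jump. We control this error by a square system of equations that is exactly invariant under diagonal congruences. The equations are chosen by the following standard device (cf. [4]).

**Lemma 1.2.** *Given $A\in\mathbb R^{r\times k}$ of rank $k$, one can select in $r^{O(1)}$ operations a set $\mathcal I$ of $k$ rows with $\|AA_{\mathcal I}^{-1}\|_2\le2r$.*

*Proof.* We may orthonormalize the columns. Choosing successively the row farthest from the span of the previous ones gives $r^{-k/2}\le|\det A_{\mathcal I}|\le1$. As long as $AA_{\mathcal I}^{-1}$ has an entry of modulus above $2$, exchanging the corresponding rows at least doubles $|\det A_{\mathcal I}|$. ∎

The jump takes the current frame $(G,t)$, an earlier frame $(G_-,t_-)$ and two numbers $T,p$. Put $\tau=T/p^2$ and $\sigma=p/T$.

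- **J1.** Multiply $G$ on the right by an orthogonal matrix so that $G^{-1}G_-G_-^TG^{-T}$ is diagonal with nonincreasing entries. This does not change $\delta$. Let $K$ be the upper triangular matrix with $K+K^T=\Phi_{G,t}(0,0,1,-1)$.

- **J2.** Solve the Lyapunov equation $\mathrm i(KM-MK^T)=\sigma(M-I)$. Find a real $h$ with $hh^T=\operatorname{Re}M$ such that the symmetric part of $h^{-1}Kh$ is a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_i)$. Put
$$H=\dot\rho(\Lambda,1)=\operatorname{diag}(\eta_1,\dots,\eta_d),\qquad \mathcal M=\mathcal L(Gh,t),$$
$$\mathcal N=\{Y\in\mathbb R^{n\times n}:\ Y_{ij}=0\text{ unless }\lambda_j-\lambda_i\ge1/\tau\}.$$
Call $\eta_l-\eta_k$ the *rate* of position $(k,l)$ in a $d\times d$ matrix.

- **J3.** Select, by Lemma 1.2, rows $\mathcal B$ of a basis matrix of $\mathcal M$. Let $Q(\mathcal M')$ denote the projector onto a subspace $\mathcal M'$ along $\{v:v_{\mathcal B}=0\}$, and let $Q=Q(\mathcal M)$. Consider the linear map
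$$J(Y)=(I-Q)\dot\rho(Y,0)Q,\qquad Y\in\mathcal N.$$
Among its entries of rate at least $1/(2\tau)$, select by Lemma 1.2 a set $\mathcal I$ of $\dim\mathcal N$ positions.

- **J4.** Starting from $Y=0$, take $\lceil\log_2T\rceil+2$ Newton steps in $\mathcal N$ for the square system
$$f(Y):=Q\big(\rho(I+Y,0)^{-1}\mathcal M\big)_{\mathcal I}=0.$$

- **J5.** Return $(G^+,t+\tau)$, where $G^+=Gh(I+Y)e^{\tau\Lambda}h^{-1}$.

The jump *succeeds* if all these operations are defined and $\delta(G^+,t+\tau)\le\frac12$. The algorithm is stated in Figure 1.

```
G := I;  t := 0;
while t < L do
    store the frame (G, t);
    jumps:
        for all powers of two T, p with 4 ≤ p² ≤ T ≤ t, try the jump,
        using the latest stored frame (G₋, t₋) with t₋ ≤ t − T;
    update:
        if some jump succeeds, replace (G, t) by the result of a longest one;
        otherwise t := t + 1/(100n);
    centering:
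        while δ(G, t) > 1/L do a centering step;
end
output (1.5), with the corresponding y.
```

Figure 1. Infeasible algorithm with jumps.

Section 2 analyzes these steps and is the main part of the paper. Section 3 derives the complexity bounds, and Section 4 contains some remarks.

**Notations.** The space of symmetric matrices of order $n$ is $\mathcal S^n$, and $U\bullet V=\operatorname{Tr}(U^TV)$. The Euclidean and Frobenius norms are $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\operatorname{cond}R=\|R\|_2\|R^{-1}\|_2$. Operators on $\mathcal E$ are written in the orthonormal coordinates given by $\alpha$, $\beta$, the diagonal entries, and $\sqrt2$ times the entries above the diagonal. The orthogonal projector onto $\mathcal M$ is $P_{\mathcal M}$, and $x_+=\max\{x,0\}$.

## 2. Analysis of the Steps

### 2.1. The feasibility and centering steps

If two pairs satisfy (1.2) with the same $\nu$, their primal and dual differences are orthogonal. That is,

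$$X\bullet\hat S+\hat X\bullet S=X\bullet S+\hat X\bullet\hat S. \tag{2.1}$$

**Lemma 2.1.** *One has $\phi(\nu):=X(\nu)\bullet S^*+S(\nu)\bullet X^*\le2n\nu$. Moreover, $W(t)\approx_\omega W(t')$ with $\omega=3ne^{|t-t'|}$.*

*Proof.* Apply (2.1) to the center at $\nu$ and to $\nu(I,I)+(1-\nu)(X^*,S^*)$. This gives

$$\nu\operatorname{Tr}(X(\nu)+S(\nu))+(1-\nu)\phi(\nu)=n\nu+n\nu^2+\nu(1-\nu)\operatorname{Tr}(X^*+S^*)\le2n\nu.$$

The trace on the left is at least $2n\sqrt\nu\ge2n\nu$, so the first claim holds for $\nu<1$. For $\nu=1$ it follows from (1.1).

Next let $t'\ge t$ and $\nu'=e^{-2t'}=\theta\nu$. The pair $\theta(X(\nu),S(\nu))+(1-\theta)(X^*,S^*)$ satisfies (1.2) for $\nu'$, and its inner product is at most $2n\nu'$. By (2.1),

$$\theta\big(X(\nu)\bullet S(\nu')+S(\nu)\bullet X(\nu')\big)\le3n\nu'.$$

Equivalently, $W(t)\bullet W(t')^{-1}+W(t)^{-1}\bullet W(t')\le3ne^{t'-t}$. ∎

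**Lemma 2.2.** *Let $\delta=\delta(G,t)\le\frac12$. Then:*

1. *After a centering step the proximity is at most $\delta^2$.*
2. *$GG^T\approx_5W(t)$.*
3. *$\|\Phi v\|\le16n\operatorname{dist}(v,\mathcal L(G,t))$ for all $v\in\mathcal E$.*
4. *If $\delta\le\frac14$, then $\delta(G,t+\frac1{100n})\le\frac12$.*

*Proof.* (1) The new scaled data contain $(V,V,1,1)$, where $V=(I-\Delta^2)^{1/2}$. By (1.4), the new proximity is $\|I-V\|\le\delta^2$.

(2) Let $\hat W=G^{-1}W(t)G^{-T}$. Applying (2.1) to (1.5) and the center gives

$$(I-\Delta)\bullet\hat W+(I+\Delta)\bullet\hat W^{-1}=2n-\delta^2.$$

Let $w_i$ be the eigenvalues of $\hat W$, and $d_i$ the diagonal entries of $\Delta$ in a corresponding orthonormal eigenbasis. The numbers

$$u_i=(1-d_i)w_i+(1+d_i)/w_i-2+d_i^2$$

have a nonpositive sum, and $u_i\ge2\sqrt{1-d_i^2}-2+d_i^2\ge-d_i^2$. Hence $u_i\le\frac14$, which gives $w_i+1/w_i\le\frac92$.

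(3) The space $\mathcal L(G,t)$ contains $(e^tG^{-1}X^*G^{-T},e^tG^TS^*G,1,0)$. By (2) and Lemma 2.1, the traces of these two positive semidefinite matrices sum to at most $5\phi(\nu)/\nu\le10n$. So (1.4) gives

$$\|\Phi(0,0,1,0)\|\le10n,\qquad \|\Phi(0,0,0,1)\|\le\delta+\sqrt n+10n\le12n.$$

Thus $\|\Phi\|_2\le(1+244n^2)^{1/2}\le16n$. Since $\ker\Phi=\mathcal L(G,t)$, the claim follows.

(4) For $s=1/(100n)$ we have $\delta(G,t+s)=\|\Phi(I,I,e^s,e^{-s})\|\le\delta+23ns\le\frac12$. ∎

### 2.2. The motion of the scaled data

For subspaces of equal dimension and an operator $A$, define

$$\operatorname{gap}(\mathcal M,\mathcal M')=\|P_{\mathcal M}-P_{\mathcal M'}\|_2,\qquad \ell(A,\mathcal M)=\|(I-P_{\mathcal M})AP_{\mathcal M}\|_2.$$

The gap is the largest distance from a unit vector of one subspace to the other. The number $\ell$ measures how far $\mathcal M$ is from being invariant under $A$.

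A nonsingular change of coordinates $R$ multiplies either quantity by at most $\operatorname{cond}R$. Also, $\operatorname{gap}(R\mathcal M,\mathcal M)\le\|R-I\|_2$. If the vectors of $\mathcal M(s)$ move by $\dot v=-Av$, then its projector $P$ satisfies

$$\dot P=-(I-P)AP-PA^T(I-P),\qquad \|\dot P\|_2=\ell(A,\mathcal M(s)). \tag{2.2}$$

Call a subspace $\mathcal M_0$ with $\dim\mathcal M_0=\dim\mathcal L$ *regular* if it contains some $\mathbf 1+\iota(\Delta_0)$ with $\|\Delta_0\|\le\frac14$, and

$$\|U\|\le16n\operatorname{dist}(\iota(U),\mathcal M_0)\qquad\text{for all }U\in\mathcal S^n.$$

Limits of regular subspaces are regular. By Lemma 2.2(3), $\mathcal L(G,t)$ is regular whenever $\delta(G,t)\le\frac14$.

**Lemma 2.3.** *If $\mathcal L(G,t)$ is within gap $1/(200n^2)$ of a regular subspace, then $\delta(G,t)\le\frac12$.*

*Proof.* The vector $\mathbf 1+\iota(\Delta)\in\mathcal L(G,t)$ has norm at most $2n(1+\delta)$. Therefore $\|\Delta-\Delta_0\|\le0.16(1+\delta)$, and so $\delta\le0.41/0.84$. ∎

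The next lemma shows that along a geodesic the scaled data are almost constant, except near a few critical times. The use of monotone singular values is inspired by [1].

**Lemma 2.4.** *Let $H$ be a real diagonal $d\times d$ matrix and $\mathcal M$ a subspace. There is a set $Z$ of at most $d^2$ real numbers such that*

$$\ell(H,e^{-sH}\mathcal M)\le d/\operatorname{dist}(s,Z)\qquad\text{for all }s\notin Z.$$

*Proof.* Take two consecutive distinct eigenvalues of $H$, with difference $g$. Let $\Pi$ project onto the eigenspaces below this gap. Define

$$r_k(s)=\max_{\substack{\mathcal F\subseteq\mathcal M\\ \dim\mathcal F=k}}\ \min_{0\ne v\in\mathcal F}\frac{\|\Pi e^{-sH}v\|}{\|(I-\Pi)e^{-sH}v\|}\in[0,\infty].$$

For $u\ge0$ we have $e^{gu}r_k(s)\le r_k(s+u)\le e^{2\|H\|_2u}r_k(s)$. So $r_k$ is identically $0$, is identically $\infty$, or equals $1$ at exactly one time. Let $Z$ collect these times for all $k$ and all gaps. Then

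$$\min\{r_k(s),1/r_k(s)\}\le e^{-g\operatorname{dist}(s,Z)}.$$

Let $P$ project onto $e^{-sH}\mathcal M$. By the Courant–Fischer theorem, the eigenvalues of $P\Pi P$ on this subspace are $r_k^2/(1+r_k^2)$. Hence

$$\|(I-P)\Pi P\|_2=\|P\Pi P-(P\Pi P)^2\|_2^{1/2}=\max_k\frac{r_k}{1+r_k^2}\le e^{-g\operatorname{dist}(s,Z)}.$$

Finally, $H=\lambda_{\max}(H)I-\sum g\Pi$, where the sum runs over fewer than $d$ gaps. Since $ge^{-gx}\le1/x$, the lemma follows. ∎

Suppose that $W(u)\approx_\omega\bar G(u)\bar G(u)^T$ on an interval, where $\bar G(u)=Fe^{u\Lambda^*}$ and $\Lambda^*=\operatorname{diag}(\lambda_k^*)$. With $H^*=\dot\rho(\Lambda^*,1)$, we have

$$\mathcal L(\bar G(u),u)=e^{-uH^*}\mathcal L(F,0).$$

Call the interval *$\omega$-quiet* if its interior misses the set $Z$ belonging to $H^*$ and $\mathcal L(F,0)$. Every $\omega$-geodesic interval splits into at most $d^2+1$ quiet ones.

### 2.3. Recovering the generator

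In the rest of this section we assume that $\omega\ge2$, that $[t_-,t+T]$ is $\omega$-quiet, and that

$$t_-\le t-T,\quad T\ge p^2,\quad p\ge(n\omega)^{c_0},\quad \delta(G_-,t_-)\le\tfrac12,\quad \delta(G,t)\le1/T. \tag{2.3}$$

We write $x\lesssim y$ if $x\le(n\omega)^cy$ for an absolute constant $c$ that does not depend on $c_0$. Finitely many times we will need a quantity that is $\lesssim1/p$ to be below a threshold of the form $(n\omega)^{-c}$. The absolute constant $c_0\ge1$ is taken large enough for all of these.

Let $G$ be as after J1, and put

$$B=G^{-1}\bar G(t),\qquad K^*=B\Lambda^*B^{-1},\qquad \mathcal M^*(s)=\mathcal L(Ge^{sK^*},t+s).$$

By Lemma 2.2(2), $\|B^{\pm1}\|_2^2\le5\omega$. By (1.3), $\mathcal M^*(s)=\rho(B,0)\mathcal L(\bar G(t+s),t+s)$. Since $\tau\le T/2$, Lemma 2.4 and (2.2) give, for $0\le s\le\tau$,

$$\ell(\dot\rho(K^*,1),\mathcal M^*(s))\lesssim1/T,\qquad \operatorname{gap}(\mathcal M^*(s),\mathcal L(G,t))\lesssim1/p. \tag{2.4}$$

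Lemma 2.1, applied at $t$ and $t-1$, gives $e^{2|\lambda_k^*|}\le3en\omega^2$. Hence $\|K^*\|\lesssim1$.

**Lemma 2.5.** *One has $\|K-K^*\|\lesssim1/T$.*

*Proof.* The vector $v=\mathbf 1+\iota(\Delta)$ lies in $\mathcal L(G,t)$. By (2.4) and Lemma 2.2(3), $\|\Phi\dot\rho(K^*,1)v\|\lesssim1/T$. As $\|\Delta\|\le1/T$, the same holds with $\mathbf 1$ in place of $v$. By (1.4),

$$\Phi\dot\rho(K^*,1)\mathbf 1=K+K^T-K^*-K^{*T}.$$

So the symmetric part of $K-K^*$ has norm $\lesssim1/T$. Since $K$ is upper triangular, it remains to bound $K^*_{ij}$ for $i>j$.

Let $T'=t-t_-\ge T$, and write $G^{-1}G_-G_-^TG^{-T}=e^{-2T'\Theta}$ with $\Theta=\operatorname{diag}(\theta_i)$ and $\theta_1\le\dots\le\theta_n$. By Lemma 2.2(2) at time $t_-$, the matrix $e^{T'\Theta}Be^{-T'\Lambda^*}$ and its inverse have spectral norm at most $\sqrt{5\omega}$. Together with the bounds on $B^{\pm1}$, this gives

$$|B_{ik}|\le\sqrt{5\omega}\,e^{-T'(\theta_i-\lambda_k^*)_+},\qquad |(B^{-1})_{kj}|\le\sqrt{5\omega}\,e^{-T'(\lambda_k^*-\theta_j)_+}.$$

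For $i>j$ we have $(BB^{-1})_{ij}=0$ and $\theta_i\ge\theta_j$. Therefore

$$|K^*_{ij}|=\Big|\sum_kB_{ik}(\lambda_k^*-\theta_j)(B^{-1})_{kj}\Big|\le5\omega\sum_k|\lambda_k^*-\theta_j|\,e^{-T'|\lambda_k^*-\theta_j|}\le\frac{5n\omega}{T}.\qquad∎$$

The eigenvectors of $K$ itself may be badly conditioned. Step J2 avoids them by an averaging argument in the manner of Sz.-Nagy [14].

**Lemma 2.6.** *One has $\|h^{\pm1}\|\lesssim1$ and $\|\Lambda\|\lesssim1$. Moreover, $h^{-1}K^*h=\Lambda+E$ with $\|E\|\lesssim\sigma$.*

*Proof.* Since $K$ has real eigenvalues, the equation in J2 has the unique solution

$$M=\sigma\int_0^\infty e^{-\sigma u}e^{\mathrm iuK}e^{-\mathrm iuK^T}\,du.$$

By Lemma 2.5, $\|B^{-1}KB-\Lambda^*\|_2\le\sigma/4$. Hence $\|e^{\pm\mathrm iuK}\|_2\le5\omega e^{\sigma u/4}$ for $u\ge0$, and

$$\tfrac23(5\omega)^{-2}I\preceq M\preceq2(5\omega)^2I.$$

The same bounds hold for $\operatorname{Re}M=hh^T$. This bounds $h^{\pm1}$, and hence $\Lambda$. The imaginary part of the Lyapunov equation gives

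$$h^{-1}Kh-(h^{-1}Kh)^T=\sigma h^{-1}(\operatorname{Im}M)h^{-T}.$$

So $\|h^{-1}Kh-\Lambda\|\lesssim\sigma$, and Lemma 2.5 finishes the proof. ∎

### 2.4. The invariant equations

The space $\mathcal N$ is closed under multiplication and consists of nilpotent matrices. So $I+\mathcal N$ is a group. Recall also that $\sigma\tau=1/p$.

**Lemma 2.7.** *Step J3 is well defined. One has $\|Q_{\mathcal I}\|\lesssim1/p$, and $\|Y\|\lesssim\|J(Y)_{\mathcal I}\|$ for all $Y\in\mathcal N$.*

*Proof.* We first show that $\|Y\|\lesssim\|J(Y)\|$. Put $Y'=hYh^{-1}$ and $A=\dot\rho(Y',0)$. Then

$$\ell(A,\mathcal L(G,t))\lesssim\ell(\dot\rho(Y,0),\mathcal M)\le\|J(Y)\|.$$

Hence $\|\Phi A(\mathbf 1+\iota(\Delta))\|\lesssim\|J(Y)\|$ by Lemma 2.2(3). Since $Y'$ is nilpotent, $\operatorname{Tr}Y'^2=0$, and (1.4) gives

$$\|\Phi A\mathbf 1\|=\|Y'+Y'^T\|=\sqrt2\,\|Y'\|.$$

On the other hand, (1.4) and $\|\Delta\|\le\frac14$ give

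$$\|\Phi A\iota(\Delta)\|\le2\sqrt2\,\|\Delta\|\,\|Y'\|\le\|Y'\|/\sqrt2.$$

Thus $\|Y\|\lesssim\|Y'\|\lesssim\|J(Y)\|$.

Next, $\|Q\|_2\le2d$ by Lemma 1.2. The kernel of $Q$ is $H$-invariant, so $HQ-QH=(I-Q)HQ$. By (2.4) and Lemma 2.6, $\ell(H,\mathcal M)\lesssim\sigma$. It follows that

$$|\eta_l-\eta_k|\,|Q_{kl}|\lesssim\sigma\qquad\text{for all }k,l.$$

Let $Q_0$ retain the entries of $Q$ whose rate has modulus at most $1/(4\tau)$. Then $\|Q-Q_0\|\lesssim1/p$, and in particular $\|Q_{\mathcal I}\|\lesssim1/p$.

We have $e^{-sH}\dot\rho(Y,0)e^{sH}=\dot\rho(e^{-s\Lambda}Ye^{s\Lambda},0)$. Hence all nonzero entries of $\dot\rho(Y,0)$ have rate at least $1/\tau$. Rates add under matrix multiplication, so $(I-Q_0)\dot\rho(Y,0)Q_0$ is supported on rates at least $1/(2\tau)$.

The entries of $J(Y)$ of smaller rate therefore have norm $\lesssim\|Y\|/p$. Discarding them preserves the bound $\|Y\|\lesssim\|J(Y)\|$. Now Lemma 1.2 applies and gives the claim. ∎

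**Lemma 2.8.** *There is $r>0$ with $1/r\lesssim1$ such that, whenever $Y\in\mathcal N$, $\|Y\|\le r$ and $\operatorname{gap}(\mathcal M',\mathcal M)\le r$,*

$$\|Y\|\lesssim\big\|Q\big(\rho(I+Y,0)^{-1}\mathcal M'\big)_{\mathcal I}\big\|+\operatorname{gap}(\mathcal M',\mathcal M)+1/p. \tag{2.5}$$

*Moreover, J4 is well defined, and its output satisfies $\|Y\|\lesssim1/p$ and $\|f(Y)\|\le e^{-2T}$.*

*Proof.* Write $\mathcal M'=R\mathcal M$ with $R=I+P_{\mathcal M'}-P_{\mathcal M}$. For every operator $R'$ with $\|R'-I\|_2\le1/(8d^2)$,

$$Q(R'\mathcal M)=R'Q\big(I+Q(R'-I)Q\big)^{-1}.$$

Hence $f(Y,R)=Q(\rho(I+Y,0)^{-1}R\mathcal M)_{\mathcal I}$ has first and second derivatives of norm $\lesssim1$ on a ball of radius $(n\omega)^{-c}$ around $(0,I)$. Its derivative in $Y$ at that point is $-J_{\mathcal I}$, whose inverse has norm $\lesssim1$.

So we can choose $r$ with $1/r\lesssim1$ such that

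$$\|I+J_{\mathcal I}^{-1}\partial_Yf(Y,R)\|_2\le\tfrac12\qquad\text{for }\|Y\|,\ \|R-I\|_2\le r.$$

Then $\|Y\|\lesssim\|f(Y,R)-f(0,R)\|$. Also $\|f(0,R)\|\lesssim1/p+\|R-I\|_2$. This proves (2.5).

In this ball a Newton step has length $\lesssim\|f(Y_k)\|$, and $\|f(Y_{k+1})\|\le c_1\|f(Y_k)\|^2$ with $1\le c_1\lesssim1$. Since $\|f(0)\|\lesssim1/p$, we have $c_1\|f(0)\|\le\frac12$. By induction the residuals at least halve in each step, the iterates have norm $\lesssim1/p$ and stay in the ball, and $\|f(Y_k)\|\le2^{-2^k}$. At the last step $2^k\ge4T$. ∎

### 2.5. The success of the jump

**Lemma 2.9.** *There is $Y^*\in\mathcal N$ with $\|Y^*\|\lesssim1/p$ such that*

$$\mathcal M_s:=\mathcal L\big(Gh(I+Y^*)e^{s\Lambda},\,t+s\big)$$

*satisfies $\operatorname{gap}(\mathcal M_s,\mathcal M)\lesssim1/p$ for $0\le s\le\tau$.*

*Proof.* Every $n\times n$ matrix $U$ can be written uniquely as $U=E'+Y\Lambda-\Lambda Y$, where $Y\in\mathcal N$ and $E'_{ij}=0$ whenever $\lambda_j-\lambda_i\ge1/\tau$. Here $\|Y\|\le\tau\|U\|$ and $\|E'\|\le\|U\|$.

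By Lemma 2.6, $\tau\|E\|\lesssim1/p$, so $\tau\|E\|\le\frac16$. Then the map $U\mapsto E+EY-YE'$ sends the ball $\|U\|\le2\|E\|$ into itself. By Brouwer's theorem it has a fixed point. The components $Y^*,E'$ of this point satisfy

$$(\Lambda+E)(I+Y^*)=(I+Y^*)(\Lambda+E').$$

The matrix $\Psi(s)=e^{-s\Lambda}e^{s(\Lambda+E')}$ solves $\dot\Psi=(e^{-s\Lambda}E'e^{s\Lambda})\Psi$ with $\Psi(0)=I$. By the support of $E'$, the coefficient has norm at most $e\|E'\|$ for $0\le s\le\tau$. Hence $\Xi(s)=\Psi(s)(I+Y^*)^{-1}$ satisfies

$$\|\Xi(s)-I\|\lesssim1/p,\qquad e^{sK^*}h=h(I+Y^*)e^{s\Lambda}\,\Xi(s).$$

By (1.3), $\mathcal M_s=\rho(\Xi(s)h^{-1},0)\mathcal M^*(s)$, while $\mathcal M=\rho(h^{-1},0)\mathcal L(G,t)$. Now use (2.4). ∎

The algorithm does not know $Y^*$. The invariance of the equations shows that the computed $Y$ is just as good.

**Proposition 2.10.** *If $\omega\ge2$, the interval $[t_-,t+T]$ is $\omega$-quiet, and (2.3) holds, then the jump succeeds.*

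*Proof.* Let $Y$ be the output of J4, and define $Y(s)\in\mathcal N$ by

$$I+Y(s)=e^{-s\Lambda}(I+Y^*)^{-1}(I+Y)e^{s\Lambda}.$$

By (1.3),

$$\rho(I+Y(s),0)^{-1}\mathcal M_s=e^{-sH}\rho(I+Y,0)^{-1}\mathcal M.$$

Because $H$ is diagonal, $Q(e^{-sH}\mathcal M')=e^{-sH}Q(\mathcal M')e^{sH}$. Also $2\tau\|H\|_2\le T$, since $\|H\|_2\lesssim1$. Therefore

$$\big\|Q\big(\rho(I+Y(s),0)^{-1}\mathcal M_s\big)_{\mathcal I}\big\|\le e^T\|f(Y)\|\le e^{-T}\le1/p\qquad(0\le s\le\tau).$$

By (2.5) and Lemma 2.9, the inequality $\|Y(s)\|\le r$ implies $\|Y(s)\|\lesssim1/p$, and hence $\|Y(s)\|\le r/2$. Since $\|Y(0)\|\lesssim1/p$, continuity gives $\|Y(\tau)\|\lesssim1/p$.

It follows that

$$\mathcal L(G^+,t+\tau)=\rho(h,0)\,\rho(I+Y(\tau),0)^{-1}\mathcal M_\tau$$

is within gap $\lesssim1/p$ of the regular subspace $\rho(h,0)\mathcal M=\mathcal L(G,t)$. Lemma 2.3 gives $\delta(G^+,t+\tau)\le\frac12$. ∎

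## 3. Complexity

### 3.1. The iteration bound

**Theorem 3.1.** *Assume (1.1). There is an absolute constant $c$ such that, for every $\omega\ge2$, the algorithm finds an $\varepsilon$-solution of (P) and (D) in at most*

$$\min\big\{\lceil100nL\rceil,\ (n\omega)^c\,\mathrm{gc}_\omega\log L\big\}$$

*iterations. Each iteration uses $n^{O(1)}\log^3L$ operations on real numbers.*

*Proof.* Initially $\delta(I,0)=0$. By Lemma 2.2 and the definition of success, $\delta\le\frac12$ after every update. Then $O(\log\log L)$ centering steps restore $\delta\le1/L\le\frac14$. On termination $\nu\le e^{-2L}$, so (1.5), scaled back by $\zeta$, is an $\varepsilon$-solution.

Each iteration advances $t$ by at least $1/(100n)$. It tries $O(\log^2L)$ jumps, and each of these costs $n^{O(1)}\log L$ operations. Only the second iteration bound remains to be proved.

Partition $[0,L]$ into at most $(d^2+1)\,\mathrm{gc}_\omega$ intervals that are $\omega$-quiet. Let $p$ be the least power of two with $p\ge(n\omega)^{c_0}$. Consider one interval $[t_0,t_1)$, and let $a$ be the first time in it at which an iteration starts. For an iteration starting at $t\in[a,t_1)$, put

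$$u=\min\{t-a,\ t_1-t\}.$$

There are $O(np^2)$ such iterations with $u<p^2$.

If $u\ge p^2$, let $T$ be the largest power of two not exceeding $u$. Then $T\ge p^2$, and the stored frame used with $T$ has $a\le t_-\le t-T$. So $[t_-,t+T]$ is quiet, and the jump with parameters $T,p$ succeeds by Proposition 2.10. The iteration therefore advances $t$ by at least $u/(2p^2)$.

It thus multiplies $t-a$ by at least $1+1/(2p^2)$, or $t_1-t$ by at most $1-1/(2p^2)$. Both quantities lie in $[1,L]$ at the start of such an iteration, so there are $O(p^2\log L)$ of them. Summing over the intervals proves the theorem. ∎

### 3.2. Comparison with all straight-step methods

For $0<\gamma\le1$, let $\mathcal W_\gamma$ be the set of triples $(X,S,\nu)$ with $X,S\succ0$ and $0<\nu\le1$ that satisfy (1.2) for some $y$, and for which all eigenvalues of $XS/\nu$ lie in $[\gamma,1/\gamma]$.

For a feasible start one may take $\nu=X\bullet S/n$. Then $\mathcal W_\gamma$ with $\gamma\le1/n$ contains the part of the usual wide neighborhood $\lambda_{\min}(XS)\ge\gamma\nu$ where $\nu\le1$.

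Following [1], let $\mathrm{slc}_\gamma$ be the least number of segments of a polygonal line in $\mathcal W_\gamma$ leading from $\nu=1$ to $\nu\le e^{-2L}$. This is a lower bound on the number of steps of every method that moves along segments in $\mathcal W_\gamma$, however it computes them.

**Theorem 3.2.** *Assume (1.1), and let $\omega=5n/\gamma^2$. Then $\mathrm{gc}_\omega\le(n+3)\,\mathrm{slc}_\gamma$. Hence the algorithm takes at most $(2n/\gamma)^{O(1)}\,\mathrm{slc}_\gamma\log L$ iterations.*

*Proof.* For a point of $\mathcal W_\gamma$, (2.1) gives $X\bullet S(\nu)+S\bullet X(\nu)\le2n\nu/\gamma$. So $X\preceq(2n/\gamma)X(\nu)$ and $S\preceq(2n/\gamma)S(\nu)$. Since $X\succeq\gamma\nu S^{-1}$, we get

$$X\approx_\kappa X(\nu),\qquad \kappa=2n/\gamma^2. \tag{3.1}$$

Consider a segment with endpoints $X_0,X_1$ at parameters $\nu_0>\nu_1$. Diagonalize them simultaneously as $X_j=F\operatorname{diag}(x^j)F^T$. For $2\nu_1\le\nu\le\nu_0/2$, the weight of $X_0$ in the convex combination lies in $[\nu/(2\nu_0),\nu/\nu_0]$, and that of $X_1$ lies in $[\frac12,1]$. Therefore

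$$W(t)\approx_{2\kappa}F\operatorname{diag}\big(\max\{e^tx_i^1,\ e^{-t}x_i^0/\nu_0\}\big)F^T.$$

The right side consists of at most $n+1$ geodesic pieces. The rest of $[\nu_1,\nu_0]$ is covered by two intervals on which $\nu$ varies by a factor of at most $2$. By Lemma 2.1, $W$ is within a factor $3\sqrt2\,n\le\omega$ of a constant on each of them.

The ranges of $\nu$ on the segments cover $[e^{-2L},1]$. This proves the first claim, and Theorem 3.1 gives the second. ∎

No converse holds, as a variant of Khachiyan's well-known example shows.

**Example 3.3.** Let $n=2k+2$ with $k\ge1$. Minimize $4x_k$ over the positive semidefinite block diagonal matrices with blocks

$$(x_0),\quad (x_0),\quad \begin{pmatrix}1&x_{i-1}\\x_{i-1}&x_i\end{pmatrix}\quad(i=1,\dots,k).$$

The optimal solution is $x=0$. Differentiating the barrier function shows that the central path is $x_i=\frac12\nu^{2^{i-k}}$. We start at $\nu=1$, after a congruence that makes this center the identity. The congruence changes neither $\mathrm{gc}$ nor $\mathrm{slc}$, so we compute in the original coordinates.

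We have $X(\nu)=\Gamma X(1)\Gamma$, where $\Gamma$ is diagonal with powers of $\nu$ as entries, and $X(1)\approx_6I$. Hence $\mathrm{gc}_6=1$ for every $L$.

Along a segment in $\mathcal W_\gamma$ between $\nu_0>\nu_1$, the diagonal entry $x_{k-1}$ is affine in $\nu$. By (3.1) it is within a factor $\kappa$ of $\frac12\sqrt\nu$. At $\nu=\sqrt{\nu_0\nu_1}$ this gives

$$\frac{(\nu_0\nu_1)^{1/4}}{2\kappa}\le x_{k-1}\le\kappa\sqrt{\nu_1}.$$

So $\nu_0/\nu_1\le(2\kappa^2)^4$, and $\mathrm{slc}_\gamma\ge L/(2\log(2\kappa^2))$.

Merely halving $x_0$ along the path requires $L$ of order $2^k$. For such $L$ and $\gamma\ge n^{-O(1)}$, every straight-step method in $\mathcal W_\gamma$ takes $2^{\Omega(n)}$ steps. Our algorithm uses $n^{O(1)}$ operations on real numbers.

### 3.3. A bound independent of the data

**Theorem 3.4.** *For each $n$ there is a constant $c_n$ such that, for every problem of order $n$ satisfying (1.1), the half-line $[0,\infty)$ is a union of at most $c_n$ intervals that are $c_n$-geodesic. Hence the algorithm takes at most $C_n\log L$ iterations, where $C_n$ depends only on $n$.*

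*Proof.* Put $G(t)=W(t)^{1/2}$, $K(t)=G^{-1}\dot G$ and $\mathcal M(t)=\mathcal L(G(t),t)$. Let $P(t)$ be the projector onto $\mathcal M(t)$. It satisfies (2.2) with $A=\dot\rho(K(t),1)$.

Differentiating $\rho(G(t),t)\mathbf 1\in\mathcal L$ gives $K+K^T=\Phi(0,0,1,-1)$. The matrix $K$ is similar to a symmetric one, so its eigenvalues are real and $\operatorname{Tr}K^2\ge0$. Hence $\|K\|\le\|K+K^T\|\le23n$, by Lemma 2.2(3).

Let $\mathcal X$ be the closure of the set of pairs $(\mathcal M(t),K(t))$, taken over all $t\ge0$ and all problems of order $n$ satisfying (1.1). This set is compact. At each of its points $(\mathcal M_0,K_0)$, the subspace $\mathcal M_0$ is regular and contains $\mathbf 1$, and $K_0$ has real eigenvalues.

*Claim.* Each point of $\mathcal X$ has a neighborhood $\mathcal U$ and a number $\omega$ such that, for any of these problems, every closed interval on which $(\mathcal M(t),K(t))\in\mathcal U$ is $\omega$-geodesic.

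Put $A_0=\dot\rho(K_0,1)$. Suppose first that $A_0\mathcal M_0\not\subseteq\mathcal M_0$. Then in a small neighborhood $\dot P$ is close to a fixed nonzero matrix. As $P$ is bounded, the interval has bounded length. Lemma 2.1 proves the claim with a constant geodesic.

Now suppose that $A_0\mathcal M_0\subseteq\mathcal M_0$. Let $N$ be the nilpotent part of $K_0$ in its Jordan decomposition. Then $\dot\rho(N,0)$ is the nilpotent part of $A_0$. It is a polynomial in $A_0$, so it preserves $\mathcal M_0$. Applying it to $\mathbf 1$ gives $\iota(N+N^T)\in\mathcal M_0$. Regularity yields $N+N^T=0$, and so $N=0$. Thus $K_0=h\Lambda h^{-1}$ with $\Lambda$ real diagonal, and $A_0$ is diagonalizable over $\mathbb R$.

We next construct a slice, in the spirit of Luna [5]. Choose an $A_0$-invariant complement of $\mathcal M_0$. Subspaces near $\mathcal M_0$ are graphs $\operatorname{gr}\xi$ of linear maps $\xi$ from $\mathcal M_0$ into this complement. We have $e^{-sA_0}\operatorname{gr}\xi=\operatorname{gr}\xi_s$, where $\xi\mapsto\xi_s$ is a diagonalizable linear flow.

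The orbit $\mathcal O=\{\rho(g,0)\mathcal M_0:g\in GL_n\}$ is semialgebraic and homogeneous, hence an embedded submanifold of the Grassmannian. It is invariant under the flow, because

$$e^{-sA_0}\rho(g,0)\mathcal M_0=\rho(e^{-sK_0}ge^{sK_0},0)\mathcal M_0.$$

So its tangent space at $\xi=0$ has a flow-invariant complement $\Sigma$.

Take $r>0$ so small that every nonzero $\xi\in\Sigma$ with $\|\xi\|\le r$ satisfies

$$\operatorname{gr}\xi\notin\mathcal O,\qquad \operatorname{gap}(\operatorname{gr}\xi,\mathcal M_0)\le1/(200n^2).$$

Then the compact set

$$\mathcal Y=\{\rho(g,0)\operatorname{gr}\xi:\ \xi\in\Sigma,\ \|\xi\|=r,\ \|g^{\pm1}\|_2\le\sqrt5\}$$

does not contain $\mathcal M_0$. The map $(g,\xi)\mapsto\rho(g,0)\operatorname{gr}\xi$ on $GL_n\times\Sigma$ is a submersion at $(I,0)$. Hence we can choose $\mathcal U$ so that its subspaces lie outside $\mathcal Y$ and have the form $\rho(g,0)\operatorname{gr}\xi$ with $\xi\in\Sigma$ and $\|\xi\|<r$.

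Suppose that the pair stays in $\mathcal U$ on an interval starting at $a$, and write $\mathcal M(a)$ in this form. For $\hat G(s)=G(a)ge^{sK_0}$ we have $\mathcal L(\hat G(s),a+s)=\operatorname{gr}\xi_s$. As long as $\|\xi_s\|\le r$, Lemmas 2.3 and 2.2(2) give

$$W(a+s)\approx_5\hat G(s)\hat G(s)^T. \tag{3.2}$$

Then $g_s=G(a+s)^{-1}\hat G(s)$ satisfies $\|g_s^{\pm1}\|_2\le\sqrt5$, and $\mathcal M(a+s)=\rho(g_s,0)\operatorname{gr}\xi_s$. Since $\mathcal M(a+s)\notin\mathcal Y$, the norm $\|\xi_s\|$ never reaches $r$. So (3.2) holds on the whole interval. As $\hat G(s)=G(a)ghe^{s\Lambda}h^{-1}$, the claim holds with $\omega=5\max\{\|h\|_2^2,\|h^{-1}\|_2^2\}$.

Finally, cover $\mathcal X$ by finitely many such neighborhoods. The largest $\omega$ that occurs and a Lebesgue number of the cover depend only on $n$.

The entries of $P$ and $K$, and their derivatives, are semialgebraic functions of $\nu$ and the data. In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is bounded [3, Chapter 3]. Hence these bounded entries change monotonicity a number of times that is bounded in terms of $n$. So the curve $(P(t),K(t))$, $t\ge0$, has length bounded in terms of $n$.

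Cut this curve into arcs shorter than the Lebesgue number, and apply the claim to each arc. This proves the first assertion. The second follows from Theorem 3.1. ∎

## 4. Concluding Remarks

We have added a jump to the feasibility step of [8]. Under (1.1), the resulting algorithm crosses each geodesic piece of the central path at a cost that is polynomial in $n$, in the width $\omega$ of the piece, and in $\log\log(1/\varepsilon)$. The bound holds from the first iteration and involves no condition number.

We have not tried to optimize the polynomial factors, which are large. We also do not claim that $\mathrm{gc}_\omega$ is polynomially bounded in general. For linear optimization the bound in [1] is sharper than Theorem 3.2, since it does not involve $\varepsilon$ and depends only logarithmically on the width.

Three questions seem worthwhile. Can $\omega$ be replaced by $\log\omega$ in Theorem 3.1? How fast does $c_n$ grow? Which structured classes of SDO problems have polynomial geodesic complexity at polynomial width?
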